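\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\KL}{\mathsf{KL}}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\diam}{diam}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{An Elementary Proof of Linear Convergence of Diffusion Models Under the Manifold Hypothesis}
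\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion models adapt to low-dimensional structure in the data. Potaptchik, Azangulov and Deligiannidis proved that, for data on a $d$-dimensional manifold in $\R^D$, the number of steps needed for convergence in Kullback--Leibler (KL) divergence is linear in $d$ up to logarithmic factors. Existing proofs integrate over a continuum of noise levels, through Girsanov's theorem or the I-MMSE identity. We prove the full theorem with neither. The error of a step is bounded by one tangent-line inequality for a convex function, and the intrinsic dimension enters by rounding to the nearest point of a net. The constants are explicit, and no bound on the density of the data is needed.
\end{abstract}

\section{Introduction}

Diffusion models \citep{ho2020,song2021} generate a sample by removing Gaussian noise in a sequence of steps. Each step calls a neural network, so the cost of sampling is set by the \emph{iteration complexity}, the number of steps needed to reach a given accuracy.

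For general data in $\R^D$, \citet{benton2024} bound the iteration complexity in KL divergence by a nearly linear function of $D$. Under the \emph{manifold hypothesis} the data lie on a manifold of dimension $d\ll D$, and far fewer steps suffice. Bounds of order $d^4$ \citep{li2024} and $d^3$ \citep{azangulov2024} were followed by the nearly linear bound of \citet{potaptchik2024}, and independently by that of \citet{huang2024}. The proof of \citet{potaptchik2024} embeds the sampler in an SDE and compares it with the time-reversed noising process by Girsanov's theorem. It then invokes a posterior concentration theorem of \citet{azangulov2024}.

The simplest approach we know of is information-theoretic. \citet{reeves2025} express the KL error of the discrete chain through a mutual information. They estimate it with the I-MMSE identity of \citet{guo2005}, which computes the derivative of the mutual information in the signal-to-noise ratio. \citet{wainwright2026} gives a short proof that the error is at most a weighted integral of the derivative of the denoising error. He relates this integral to mutual information and quantization, which recovers linear dependence on the intrinsic dimension. Related analyses are given by \citet{aghapour2026}, using the I-MMSE identity, and by \citet{pang2026}, using Girsanov's theorem and covering numbers.

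\subsection*{Our Contribution}

We prove the theorem of \citet{potaptchik2024}, stated below as Theorem~\ref{thm:main}, without stochastic calculus, mutual information, or differentiation in the noise level. Only the finitely many noise levels visited by the sampler appear.

The simplification comes from one observation. Up to an affine map, an exact step has the form $V+Z$ with $Z$ an independent standard Gaussian, while the sampler's step is $Z$. The log-likelihood ratio $f$ of these two laws is \emph{convex}, its gradient is the posterior mean of $V$, and $\E f(Z)\le0$. Hence
\[
\KL(V+Z\,\|\,Z)\le\E\big[f(V+Z)-f(Z)\big]\le\E\ip{\nabla f(V+Z)}{V}=\E\norm{\E[V\mid V+Z]}^2 .
\]
This line does the work of Girsanov's theorem or the I-MMSE identity. What remains is the error of the optimal denoiser, and we bound it by the error of rounding to a net. We quote only the chain rule and convexity of KL divergence, and a standard lower bound on the volume of a small ball in a manifold.

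Sections~\ref{sec:prelim} and~\ref{sec:scheme} fix the setting and the sampler. The theorem is stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proof}, and Section~\ref{sec:conclusion} concludes.

\paragraph{Ideas taken from earlier work:}
The comparison chain~\eqref{eq:exact} is the stochastic localization process \citep{eldan2013,montanari2023}, and we use it with the chain rule as \citet{reeves2025} do. The use of orthogonal martingale increments and summation by parts follows \citet{potaptchik2024}. The inequality displayed above is a special case, with twice the optimal constant, of the logarithmic Sobolev inequality of \citet{gross1975}. Tangent-line arguments are familiar in entropy inequalities for convex functions \citep{ledoux1997,gozlan2017}, although we have not seen one used to analyze a diffusion sampler. Lemma~\ref{lem:round} is the classical analysis of least squares over a finite set; see \citet[Chapter~13]{wainwright2019} for the method.

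\section{Preliminaries}\label{sec:prelim}

\subsection{Diffusion Models}

Let $\mu$ be the data distribution on $\R^D$. Put $c_t:=e^{-t}$ and $\sigma_t^2:=1-e^{-2t}$. We need only the marginals of the Ornstein--Uhlenbeck noising process, so we set
\[
X_t:=c_tX_0+\sigma_tZ,\qquad X_0\sim\mu,\quad Z\sim\cN(0,\Id_D)\text{ independent}.
\]
For $t>0$, let $p_t$ be the density of $X_t$ and $s_t:=\nabla\log p_t$ its score. Differentiating $p_t$ under the integral gives Tweedie's formula
\begin{equation}\label{eq:tweedie}
\E[X_0\mid X_t=y]=\frac{y+\sigma_t^2s_t(y)}{c_t}.
\end{equation}
A diffusion model uses an estimate $\hat s_t$ of the score and a grid $0=t_0<\dots<t_K=T-\delta$ to sample approximately from the law of $X_\delta$. We write $\gamma_k:=t_{k+1}-t_k$ for the step sizes and $u_k:=T-t_k$ for the corresponding forward times.

\subsection{Assumptions and Notation}

For random vectors $X$ and $Y$ with laws $P$ and $Q$, we write $\KL(X\|Y):=\int\log(dP/dQ)\,dP$. The symbol $\lesssim$ hides a universal constant.

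\begin{assumption}\label{as:manifold}
The support of $\mu$ lies in a smooth compact submanifold $M\subset\R^D$ of dimension $d\ge1$, without boundary.
\end{assumption}

\begin{assumption}\label{as:diam}
The manifold contains the origin, and $\diam M\le1$.
\end{assumption}

\begin{assumption}\label{as:reach}
For some $C>0$, we have $\Vol M\le e^{dC}$ and $\tau\ge8e^{-C}$, where $\tau$ is the reach of $M$ (see Appendix~\ref{app:manifold}).
\end{assumption}

\begin{assumption}\label{as:score}
The score estimate obeys
\[
\sum_{k=0}^{K-1}\gamma_k\,\E\norm{s_{u_k}(X_{u_k})-\hat s_{u_k}(X_{u_k})}^2\le\varepsilon_{score}^2<\infty .
\]
\end{assumption}

\begin{remark}
These conditions follow from those of \citet{potaptchik2024}, who assume $r>e^{-C}$ for a flatness scale $r$ that is by definition at most $\tau/8$. They also require $\mu$ to have a density between $e^{-dC}$ and $e^{dC}$, which we do not use.
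\end{remark}

\section{Discretization Scheme}\label{sec:scheme}

The sampler is the DDPM update of \citet{ho2020}. It starts from $\hat Y_{t_0}\sim\cN(0,\Id_D)$ and, with independent standard Gaussian vectors $Z_k$, sets
\begin{equation}\label{eq:ddpm}
\hat Y_{t_{k+1}}=c_{\gamma_k}^{-1}\hat Y_{t_k}+\frac{\sigma_{\gamma_k}^2}{c_{\gamma_k}}\hat s_{u_k}(\hat Y_{t_k})+\sigma_{\gamma_k}\frac{\sigma_{u_{k+1}}}{\sigma_{u_k}}Z_k .
\end{equation}
A known rescaling turns this into a random walk with drift. Define the scale factors, the signal-to-noise ratios and their increments by
\[
a_k:=\frac{c_{u_k}}{\sigma_{u_k}^2},\qquad
\lambda_k:=\frac{c_{u_k}^2}{\sigma_{u_k}^2}=\frac1{e^{2u_k}-1},\qquad
\Delta_k:=\lambda_{k+1}-\lambda_k>0 .
\]
In analogy with~\eqref{eq:tweedie}, define the estimated denoiser $\hat m_k$ by $\hat m_k(a_ky):=\big(y+\sigma_{u_k}^2\hat s_{u_k}(y)\big)/c_{u_k}$.

\begin{proposition}\label{prop:rescale}
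The rescaled iterates $\hat U_k:=a_k\hat Y_{t_k}$ satisfy
\begin{equation}\label{eq:sampler}
\hat U_{k+1}=\hat U_k+\Delta_k\,\hat m_k(\hat U_k)+\sqrt{\Delta_k}\,Z_k .
\end{equation}
\end{proposition}

The proof compares three coefficients and is given in Appendix~\ref{app:coeff}.

\section{Main Results}\label{sec:main}

We use the same schedule as \citet{potaptchik2024}, who take it from \citet{benton2024}. Their proof assumes $\kappa<1/4$; we allow $\kappa\le1$.

\begin{definition}\label{def:schedule}
Given $0<\kappa\le1$ and integers $0\le L<K$, let $T:=\kappa L+1$ and $\delta:=(1+\kappa)^{L-K}$. Set $t_k:=\kappa k$ for $k\le L$, and $t_k:=T-(1+\kappa)^{L-k}$ for $L\le k\le K$.
\end{definition}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:manifold}--\ref{as:score}, the sampler~\eqref{eq:ddpm} with the schedule of Definition~\ref{def:schedule} satisfies
\begin{equation}\label{eq:main}
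\KL(X_\delta\,\|\,\hat Y_{T-\delta})\le32\,\varepsilon_{score}^2+De^{-2T}+8\kappa+1024\,d\kappa^2(K-L)\big(\log\delta^{-1}+C\big).
\end{equation}
\end{theorem}

The first term comes from the score estimate and the second from the Gaussian initialization. The last two are the discretization errors at low and at high signal-to-noise ratio. The bound on the iteration complexity follows by substitution.

\begin{corollary}
Suppose in addition that $\delta\le1/2$ and $L=\lceil\kappa^{-1}\log(D/\varepsilon)\rceil$ for some $\varepsilon\in(0,1)$. Then
\[
\KL(X_\delta\,\|\,\hat Y_{T-\delta})\lesssim\varepsilon^2+\varepsilon_{score}^2+\frac{d\,\big(\log\delta^{-1}+\log(D/\varepsilon)\big)\big(\log\delta^{-1}+C\big)\log\delta^{-1}}{K}.
\]
\end{corollary}

Indeed, $De^{-2T}\le\varepsilon^2$ and $\kappa(K-L)\le2\log\delta^{-1}$, and hence also $\kappa K\lesssim\log\delta^{-1}+\log(D/\varepsilon)$.

\paragraph{Order of the arguments.}
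\citet{potaptchik2024} write the left side of~\eqref{eq:main} as $\KL(\hat Y_{T-\delta}\|X_\delta)$. Their proof takes expectations under the true process, so the divergence it bounds is the one in~\eqref{eq:main}.

The opposite divergence cannot be bounded under these assumptions. To see this, use exact scores except for $\hat s_T(y)=s_T(y)+e^{\norm y^2/4}v$, with $v\ne0$. Since $\sigma_T<1$ and $X_0$ is bounded, $\E e^{\norm{X_T}^2/2}<\infty$, so $\varepsilon_{score}\to0$ as $v\to0$. However, $\E e^{\norm{\hat Y_{t_0}}^2/2}=\infty$ and the exact denoisers are bounded, so~\eqref{eq:sampler} gives $\E\norm{\hat Y_{T-\delta}}^2=\infty$. For small $b>0$, the entropy inequality $b\,\E\norm{\hat Y_{T-\delta}}^2\le\KL(\hat Y_{T-\delta}\|X_\delta)+\log\E e^{b\norm{X_\delta}^2}$ then shows that this divergence is infinite.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The lemmas are proved in Appendix~\ref{app:lemmas}. We compare~\eqref{eq:sampler} with the walk whose drift is the data point itself,
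\begin{equation}\label{eq:exact}
U_0:=\lambda_0X_0+\sqrt{\lambda_0}\,Z,\qquad U_{k+1}:=U_k+\Delta_kX_0+\sqrt{\Delta_k}\,Z_k,
\end{equation}
where $X_0,Z,Z_0,Z_1,\dots$ are independent. Given $X_0$, we have $U_k\sim\cN(\lambda_kX_0,\lambda_k\Id_D)$. Thus $(X_0,U_k)$ has the same law as $(X_0,a_kX_{u_k})$. Let
\[
\cF_k:=\sigma(U_0,\dots,U_k),\qquad m_k:=\E[X_0\mid\cF_k],\qquad R_k:=\E\norm{X_0-m_k}^2 .
\]
Assumption~\ref{as:diam} gives $R_k\le\E\norm{X_0}^2\le1$. As a function of the value $x$ of $X_0$, the likelihood of $U_0,\dots,U_k$ is proportional to $\exp(\ip{x}{U_k}-\lambda_k\norm x^2/2)$. So $m_k=\E[X_0\mid U_k]$, and~\eqref{eq:tweedie} yields
\begin{equation}\label{eq:scoreerr}
\E\norm{m_k-\hat m_k(U_k)}^2=\frac{\sigma_{u_k}^2}{\lambda_k}\,\E\norm{s_{u_k}(X_{u_k})-\hat s_{u_k}(X_{u_k})}^2 .
\end{equation}

The next lemma bounds the error of one step.

\begin{lemma}\label{lem:tangent}
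If $V$ is a bounded random vector independent of $Z\sim\cN(0,\Id_D)$, then
\[
\KL(V+Z\,\|\,Z)\le\E\norm{\E[V\mid V+Z]}^2 .
\]
\end{lemma}

Condition on $\cF_k$, and consider one step from $U_k$ under~\eqref{eq:exact} and under~\eqref{eq:sampler}. Subtract $U_k+\Delta_k\hat m_k(U_k)$ from both outcomes and divide by $\sqrt{\Delta_k}$. This preserves the KL divergence and turns the outcomes into $V+Z_k$ and $Z_k$, where $V:=\sqrt{\Delta_k}\,(X_0-\hat m_k(U_k))$. Given $\cF_k$, the vector $V$ is bounded and independent of $Z_k$, and observing $V+Z_k$ is the same as observing $U_{k+1}$. By Lemma~\ref{lem:tangent}, the expected divergence between the two steps is at most
\[
\Delta_k\,\E\norm{m_{k+1}-\hat m_k(U_k)}^2=\Delta_k\,\E\norm{m_k-\hat m_k(U_k)}^2+\Delta_k(R_k-R_{k+1}).
\]
The equality holds because $X_0-m_{k+1}$, $m_{k+1}-m_k$ and $m_k-\hat m_k(U_k)$ are orthogonal in $L^2$. The divergence $\KL(X_\delta\|\hat Y_{T-\delta})=\KL(U_K\|\hat U_K)$ is at most the divergence between the two paths, so the chain rule gives
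\begin{equation}\label{eq:chain}
\KL(X_\delta\|\hat Y_{T-\delta})\le\KL(X_T\|Z)+\sum_{k=0}^{K-1}\Delta_k\,\E\norm{m_k-\hat m_k(U_k)}^2+\sum_{k=0}^{K-1}\Delta_k(R_k-R_{k+1}).
\end{equation}

For the first term, condition on $X_0$ and use convexity of KL divergence. Since $-x-\log(1-x)\le x$ for $x=c_T^2\le1/2$, the formula for the divergence between Gaussians gives
\begin{equation}\label{eq:init}
\KL(X_T\|Z)\le\frac{c_T^2}{2}\,\E\norm{X_0}^2+\frac D2\big(-c_T^2-\log(1-c_T^2)\big)\le De^{-2T}.
\end{equation}
For the two sums we need the size of the increments $\Delta_k$.

\begin{lemma}\label{lem:steps}
The schedule of Definition~\ref{def:schedule} satisfies $\Delta_k\le8\kappa\lambda_k$ and $\Delta_k\sigma_{u_k}^2/\lambda_k\le32\gamma_k$.
\end{lemma}

By~\eqref{eq:scoreerr} and Assumption~\ref{as:score}, the first sum in~\eqref{eq:chain} is therefore at most $32\varepsilon_{score}^2$. In the second sum, $R_k-R_{k+1}=\E\norm{m_{k+1}-m_k}^2\ge0$. Summing by parts, with $\lambda_{-1}:=0$, we get
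\begin{equation}\label{eq:abel}
\sum_{k=0}^{K-1}\Delta_k(R_k-R_{k+1})\le8\kappa\sum_{k=0}^{K-1}\lambda_k(R_k-R_{k+1})\le8\kappa\sum_{k=0}^{K-1}(\lambda_k-\lambda_{k-1})R_k .
\end{equation}

It remains to bound $R_k$, and only here does the dimension $d$ enter. Call $A$ an \emph{$\epsilon$-net} of a set if every point of the set is within distance $\epsilon$ of $A$.

\begin{lemma}\label{lem:round}
If $V$ is independent of $Z\sim\cN(0,\Id_D)$ and its support has a finite $1$-net $A$, then
\[
\E\norm{V-\E[V\mid V+Z]}^2\le2+8\log|A| .
\]
\end{lemma}

\begin{lemma}\label{lem:net}
For $\lambda\ge d$, the set $\sqrt\lambda\,M$ has a $1$-net $A$ with $\log|A|\le d\,(2C+\log(2\lambda))$.
\end{lemma}

Since $2\lambda_k\le1/u_k\le1/\delta$, we obtain
\begin{equation}\label{eq:risk}
\lambda_kR_k\le16d\,\big(C+\log(2\lambda_k)\big)\le16d\,\big(C+\log\delta^{-1}\big)\qquad\text{whenever }\lambda_k>1 .
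\end{equation}
For $\lambda_k\ge d$, this follows from the two lemmas with $V=\sqrt{\lambda_k}X_0$. For $1<\lambda_k<d$, it follows from $R_k\le1$.

Now split the last sum in~\eqref{eq:abel}. The terms with $\lambda_k\le1$ total at most $1$, because $R_k\le1$ and the increments telescope. If $\lambda_k>1$, then $u_k<1$ and so $k>L$; there are fewer than $K-L$ such terms. Each is at most $8\kappa\lambda_kR_k$ by Lemma~\ref{lem:steps}. Hence~\eqref{eq:risk} gives
\[
\sum_{k=0}^{K-1}\Delta_k(R_k-R_{k+1})\le8\kappa+1024\,d\kappa^2(K-L)\big(\log\delta^{-1}+C\big).
\]
Inserting this, \eqref{eq:init} and the bound $32\varepsilon_{score}^2$ into~\eqref{eq:chain} proves the theorem.\qed

\begin{remark}
With exact scores, the I-MMSE identity shows that step $k$ costs exactly
\[
\frac12\int_{\lambda_k}^{\lambda_{k+1}}\big(R_k-R(\lambda)\big)\,d\lambda,
\]
where $R(\lambda)$ is the denoising error at signal-to-noise ratio $\lambda$ \citep{reeves2025}. Girsanov's theorem leads to the same integrand in a different time variable. Both \citet{reeves2025} and \citet{potaptchik2024} then use monotonicity to replace the integrand by its value at an endpoint. Lemma~\ref{lem:tangent} reaches the endpoint bound directly, at the cost of a factor of two, so the integral formula never has to be established.

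Similarly, $R_k$ is the smallest mean squared error over all estimators, so any one estimator bounds it. This is why Lemma~\ref{lem:round} needs neither posterior concentration nor mutual information, and why the density of $\mu$ plays no role.
\end{remark}

\section{Conclusion \& Future Work}\label{sec:conclusion}

Linear convergence in the intrinsic dimension follows from the chain rule, a tangent-line inequality and rounding to a net. The manifold structure is used only in Lemma~\ref{lem:net}, so the proof covers any distribution in the unit ball whose support has nets of that size.

We have not tried to recover the refinements in the information-theoretic papers cited above, which include better logarithmic factors and schedules adapted to the data. It would be interesting to know whether a similar convexity argument applies to higher-order samplers.

\begin{thebibliography}{99}

\bibitem[Aghapour and Bayraktar(2026)]{aghapour2026}
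A.~Aghapour and E.~Bayraktar. Why diffusion sampling can ignore ambient dimension: rate-distortion bounds in KL and TV. arXiv:2605.07969, 2026. Also circulated as \emph{When diffusion model can ignore dimension: an entropy-based theory}.

\bibitem[Azangulov et~al.(2024)]{azangulov2024}
I.~Azangulov, G.~Deligiannidis and J.~Rousseau. Convergence of diffusion models under the manifold hypothesis in high-dimensions. arXiv:2409.18804, 2024.

\bibitem[Benton et~al.(2024)]{benton2024}
J.~Benton, V.~De~Bortoli, A.~Doucet and G.~Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. In \emph{ICLR}, 2024.

\bibitem[Eldan(2013)]{eldan2013}
R.~Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geometric and Functional Analysis}, 23, 2013.

\bibitem[Gozlan et~al.(2017)]{gozlan2017}
N.~Gozlan, C.~Roberto, P.-M.~Samson and P.~Tetali. Kantorovich duality for general transport costs and applications. \emph{Journal of Functional Analysis}, 273, 2017.

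\bibitem[Gross(1975)]{gross1975}
L.~Gross. Logarithmic Sobolev inequalities. \emph{American Journal of Mathematics}, 97, 1975.

\bibitem[Guo et~al.(2005)]{guo2005}
D.~Guo, S.~Shamai and S.~Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Transactions on Information Theory}, 51, 2005.

\bibitem[Ho et~al.(2020)]{ho2020}
J.~Ho, A.~Jain and P.~Abbeel. Denoising diffusion probabilistic models. In \emph{NeurIPS}, 2020.

\bibitem[Huang et~al.(2024)]{huang2024}
Z.~Huang, Y.~Wei and Y.~Chen. Denoising diffusion probabilistic models are optimally adaptive to unknown low dimensionality. arXiv:2410.18784, 2024.

\bibitem[Ledoux(1997)]{ledoux1997}
M.~Ledoux. On Talagrand's deviation inequalities for product measures. \emph{ESAIM: Probability and Statistics}, 1, 1997.

\bibitem[Li and Yan(2024)]{li2024}
G.~Li and Y.~Yan. Adapting to unknown low-dimensional structures in score-based diffusion models. In \emph{NeurIPS}, 2024.

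\bibitem[Montanari(2023)]{montanari2023}
A.~Montanari. Sampling, diffusions, and stochastic localization. arXiv:2305.10690, 2023.

\bibitem[Niyogi et~al.(2008)]{niyogi2008}
P.~Niyogi, S.~Smale and S.~Weinberger. Finding the homology of submanifolds with high confidence from random samples. \emph{Discrete \& Computational Geometry}, 39, 2008.

\bibitem[Pang et~al.(2026)]{pang2026}
T.~Pang, Z.~Shen and R.~Zhang. Forward-evolution error analysis and adaptive design for matrix-valued diffusion models. arXiv:2608.15103, 2026.

\bibitem[Potaptchik et~al.(2024)]{potaptchik2024}
P.~Potaptchik, I.~Azangulov and G.~Deligiannidis. Linear convergence of diffusion models under the manifold hypothesis. arXiv:2410.09046, 2024.

\bibitem[Reeves and Pfister(2025)]{reeves2025}
G.~Reeves and H.~D.~Pfister. Information-theoretic proofs for diffusion sampling. arXiv:2502.02305, 2025.

\bibitem[Song et~al.(2021)]{song2021}
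Y.~Song, J.~Sohl-Dickstein, D.~P.~Kingma, A.~Kumar, S.~Ermon and B.~Poole. Score-based generative modeling through stochastic differential equations. In \emph{ICLR}, 2021.

\bibitem[Wainwright(2019)]{wainwright2019}
M.~J.~Wainwright. \emph{High-Dimensional Statistics: A Non-Asymptotic Viewpoint}. Cambridge University Press, 2019.

\bibitem[Wainwright(2026)]{wainwright2026}
M.~J.~Wainwright. Denoising growth complexity: data geometry and certified schedules for diffusion sampling. arXiv:2607.26285, 2026.

\end{thebibliography}

\appendix

\section{Elements of Manifold Geometry}\label{app:manifold}

The \emph{reach} $\tau$ of $M$ is the supremum of all $\rho$ such that every point at distance less than $\rho$ from $M$ has a unique nearest point in $M$. Let $B(y,\rho)$ be the open Euclidean ball in $\R^D$, and let $\omega_d$ be the volume of the unit ball in $\R^d$. By \citet[Lemma~5.3]{niyogi2008}, for $y\in M$ and $0<\rho\le\tau/8$,
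\[
\Vol\big(M\cap B(y,\rho)\big)\ge(\cos\theta)^d\,\omega_d\,\rho^d,\qquad\theta=\arcsin\frac{\rho}{2\tau}.
\]
Here $\cos\theta\ge1/2$. Also $\omega_d\ge(2/\sqrt d)^d$, the volume of the inscribed cube. Therefore
\begin{equation}\label{eq:volume}
\Vol\big(M\cap B(y,\rho)\big)\ge\big(\rho/\sqrt d\big)^d .
\end{equation}

\section{Discretization Coefficients}\label{app:coeff}

\begin{proof}[Proof of Proposition~\ref{prop:rescale}]
Write $c,\sigma$ for $c_{u_k},\sigma_{u_k}$, write $\tilde c,\tilde\sigma$ for $c_{u_{k+1}},\sigma_{u_{k+1}}$, and let $\gamma=\gamma_k$. From $c=c_\gamma\tilde c$ and $\sigma^2=\sigma_\gamma^2+c_\gamma^2\tilde\sigma^2$ we get $\Delta_k=\tilde c^2\sigma_\gamma^2/(\sigma^2\tilde\sigma^2)$. Multiply~\eqref{eq:ddpm} by $a_{k+1}=\tilde c/\tilde\sigma^2$. The coefficients of $\hat Y_{t_k}$, $\hat s_{u_k}(\hat Y_{t_k})$ and $Z_k$ become
\[
\frac{\tilde c}{c_\gamma\tilde\sigma^2}=\frac{\lambda_{k+1}}{c}=a_k+\frac{\Delta_k}{c},\qquad
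\frac{\tilde c\,\sigma_\gamma^2}{c_\gamma\tilde\sigma^2}=\frac{\Delta_k\sigma^2}{c},\qquad
\frac{\tilde c\,\sigma_\gamma}{\sigma\tilde\sigma}=\sqrt{\Delta_k}.
\]
These are their coefficients in~\eqref{eq:sampler}.
\end{proof}

\section{Proofs of Lemmas}\label{app:lemmas}

For a nonzero finite measure $\nu$ on $\R^D$ with bounded support, let
\[
f_\nu(y):=\log\int e^{\ip vy-\norm v^2/2}\,\nu(dv).
\]
Since $\E e^{\ip vZ-\norm v^2/2}=1$ for every $v$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\E f_\nu(Z)\le\log\nu(\R^D).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:tangent}]
Let $\nu$ be the law of $V$, and put $f:=f_\nu$ and $Y:=V+Z$. The law of $Y$ has density $e^f$ with respect to the law of $Z$. The function $f$ is convex by H\"older's inequality, and $\nabla f(y)=\E[V\mid Y=y]$ by Bayes' rule. In particular $f$ is Lipschitz, so the expectations below are finite. The tangent-line inequality at $Y$ reads $f(Y)\le f(Z)+\ip{\nabla f(Y)}{V}$, and $\E f(Z)\le0$ by~\eqref{eq:jensen}. Thus
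\[
\KL(Y\|Z)=\E f(Y)\le\E\ip{\E[V\mid Y]}{V}=\E\norm{\E[V\mid Y]}^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:steps}]
The schedule has $\gamma_k=\kappa\min(1,u_{k+1})\le1$. Using convexity of the exponential in the numerator and in the denominator,
\[
\frac{\Delta_k}{\lambda_k}=\frac{e^{2\gamma_k}-1}{1-e^{-2u_{k+1}}}\le\frac{(e^2-1)\,\gamma_k}{(1-e^{-2})\min(1,u_{k+1})}=e^2\kappa\le8\kappa .
\]
Since $u_k\le2u_{k+1}$, we also have $\sigma_{u_k}^2\le\min(1,2u_k)\le4\gamma_k/\kappa$. Multiplying the two bounds gives the second claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Let $V+\xi$ be the point of $A$ nearest to $V+Z$, and let $V+w$ be the point of $A$ nearest to $V$, with ties broken in a fixed order. Then $\norm{\xi-Z}^2\le\norm{w-Z}^2$. As $w$ is independent of $Z$ and $\norm w\le1$, expanding the squares gives
\[
\E\big[\norm\xi^2-2\ip\xi Z\big]\le1 .
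\]
Next, condition on $V$ and apply~\eqref{eq:jensen} to the counting measure on $(A-V)/2$. This set contains $\xi/2$, so
\[
\E\big[\tfrac12\ip\xi Z-\tfrac18\norm\xi^2\big]\le\log|A| .
\]
Twice the first inequality plus eight times the second is $\E\norm\xi^2\le2+8\log|A|$. Finally, $V+\xi$ is a function of $V+Z$, and $\E[V\mid V+Z]$ has the least mean squared error among such functions.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
Let $\epsilon:=e^{-C}\lambda^{-1/2}$, so that $\epsilon\le\tau/8$. Take a maximal set $S\subset M$ whose points are at distance at least $\epsilon$ from each other. By maximality $S$ is an $\epsilon$-net of $M$, so $A:=\sqrt\lambda\,S$ is a $1$-net of $\sqrt\lambda\,M$. The balls $B(y,\epsilon/2)$ with $y\in S$ are disjoint. By~\eqref{eq:volume} and $d\le\lambda$,
\[
|A|\le\Vol M\cdot\big(2\sqrt d/\epsilon\big)^d\le\big(2e^{2C}\sqrt{d\lambda}\big)^d\le\big(2\lambda e^{2C}\big)^d .\qedhere
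\]
\end{proof}

\end{document}
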